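\documentclass[11pt]{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stationary rigidity of stochastic Lotka--Volterra dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary law of the stochastic logistic equation determines everything about the model except its clock. We ask what else is lost when species interact, and we find all Lotka--Volterra diffusions with independent environmental noises that share a given stationary law. The answer is a dichotomy. Either a connected group of species satisfies an exact skew-symmetry condition and has a product Gamma law, or its stationary law determines all its growth rates, directed interactions and noise intensities up to one common factor. This holds for any number of species, any interaction graph and any noise strength, for every self-limited community in which no two species are exactly neutral, and so for every Volterra--Lyapunov stable one. The proof extracts from the tails of the law a Hamilton--Jacobi equation for each subcommunity, and shows by Poisson brackets and monodromy that a second such equation forces skew-symmetry. The classification is unchanged by Gaussian measurement noise of unknown covariance. In the rigid case finitely many moments suffice, and they give a $\sqrt n$-consistent estimator when that covariance is known. For almost every covariance of correlated environmental noise, the stationary law also separates that covariance from the interactions.
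\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many microbiome studies sample each host once. If the hosts are regarded as independent copies of one stochastic community, such data give access to its stationary law and to nothing else. The one-species marginals of that law are well described by the Gamma distribution of the stochastic logistic equation \cite{Grilli}, and one-time statistics of several species have been used to calibrate Lotka--Volterra (LV) models \cite{Sparse,Pasqualini}. For a single species, Capit\'an, Meg\'ias and Sard\'on \cite[Section~3]{CMS} show exactly what can be learned in this way. The growth rate only sets the speed of the clock and cannot be recovered, while the other two parameters can. We ask the same question for a community: \emph{is the clock the only thing that the stationary law hides?}

There are two reasons to expect that much more is hidden. The first is linearisation. Near equilibrium the log-abundances of $S$ species are approximately an Ornstein--Uhlenbeck process, and a family of models of dimension $S(S+1)/2$ shares the same Gaussian stationary law. Identifiability results in that setting need a prescribed sparsity pattern \cite{Dettling}. The second reason is that a family of the same size exists in the nonlinear model. In logarithmic coordinates the LV diffusion is an exponentially reflected Brownian motion in the sense of O'Connell and Ortmann \cite{OO}, who found a product invariant law under the skew-symmetry condition of Harrison and Williams \cite{HW}. In ecology, the reversible case appears in \cite{Nonequilibrium}. The general case is developed in \cite{Metriplectic}, where it is shown that interacting and uncoupled communities can have the same product Gamma law, and that the species are independent exactly when the noise is compatible with the interactions in this sense. These results leave open which models share a law that is \emph{not} a product. No formula for such a law is available in general.

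The closest positive result that we know concerns a different model. Recke and Hansen \cite{RH} prove that a linear drift on a connected graph, driven by non-Gaussian L\'evy noise with independent coordinates, is determined up to scale by the stationary law, outside a proper algebraic set of parameters. They ask whether identifiability can fail at laws that do not also arise from a disconnected graph. Non-parametric versions of the inverse problem for diffusions are studied in \cite{LiuLiu,SchwankDrton}. For the LV diffusion we give a complete description, which says which parameters are exceptional and what is lost at each of them.

\subsection*{Main results}
The standing hypotheses are stated in Section~\ref{sec:models}.

\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item \emph{All models with a given stationary law} (Theorem~\ref{thm:main}). A single pair of species that violates skew-symmetry makes its whole connected component identifiable up to a clock. The product Gamma families of \cite{OO,Metriplectic} account for all remaining ambiguity. In particular, for this model, identifiability up to scale fails only at laws that also arise from a disconnected community.

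\item \emph{The tails contain every subcommunity} (Theorem~\ref{thm:tail}). For each set of species, the stationary law yields a convex function that solves a Hamilton--Jacobi equation involving only the parameters of those species. The same function serves every model with that law.

\item \emph{Measurement noise hides nothing further} (Propositions~\ref{prop:noise} and~\ref{prop:moments}). The law of one sample with Gaussian errors on the log scale determines both the error covariance and the stationary law. In the linearised model even two consecutive samples do not determine the error variance \cite[Proposition~4.4]{CMS}.

\item \emph{A shared environment can be told apart from interactions} (Theorem~\ref{thm:corr}). For every self-limited interaction matrix with non-zero principal minors of order two, and almost every covariance of the environmental noise, only the clock is lost.
\end{enumerate}

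Several ingredients are classical. The exponential tilting is that of the G\"artner--Ellis theorem \cite{DZ}, and Hamilton--Jacobi equations for invariant laws go back to Freidlin--Wentzell theory \cite{FW}. A common solution of two first-order equations also solves their Poisson bracket, by Jacobi's compatibility condition; see \cite{CV} for a related non-smooth theory. The product law is not new, and our estimator follows the plan of \cite{RH}. The contributions here are the reduction to subcommunities, the analysis of the overdetermined equations, and the resulting classification.

Section~\ref{sec:models} states the classification. Section~\ref{sec:tails} derives the equations for the tails, and Section~\ref{sec:rigid} uses them to prove it, with two computations deferred to Appendix~\ref{app}. Section~\ref{sec:noise} treats measurement noise and correlated environments. Sections~\ref{sec:discussion} and~\ref{sec:concl} describe the limits of the results and conclude.

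\section{The models}
\label{sec:models}

\subsection*{The Lotka--Volterra diffusion.}
The log-abundances $\zeta=\log X\in\R^S$ solve
\begin{equation}
  \dd\zeta=(c+Ae^{\zeta})\,\dd t+(2\Gamma)^{1/2}\,\dd W ,
  \label{eq:glv}
\end{equation}
with $\Gamma$ positive definite. The growth rates are $r_i=c_i+\Gamma_{ii}$. The model of \cite{CMS} has \emph{independent noises}, that is, $\Gamma=\diag(a)$ with $a_i=\sigma_i^2/2$. We write $u=(c,A,\Gamma)$, $x=e^z$ and $|x|=\sum_ix_i$. The generator
\[
  \cL_uf(z)=\sum_{i,j}\Gamma_{ij}\,\partial_i\partial_jf(z)+(c+Ax)\cdot\nabla f(z)
\]
is linear in $u$, and replacing $u$ by $tu$ with $t>0$ is a change of clock.

A \emph{stationary law} $\pi$ is an invariant probability with all species present. We view it as the law of $\zeta$ or of $X$, write $\E$ for its expectation, and put $m=\E X$. We use the following standard facts on non-degenerate diffusions with smooth coefficients \cite[Ch.~4]{Khas}, \cite[Theorem~4.9.17]{EK}. There is at most one stationary law. It has a smooth positive density and satisfies
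\begin{equation}
  \int\cL_uf\,\dd\pi=0\qquad\text{for all }f\in C_c^\infty(\R^S).
  \label{eq:inv}
\end{equation}
Conversely, if the diffusion does not explode, a probability satisfying \eqref{eq:inv} is stationary.

\begin{definition}[Self-limitation and neutral pairs]
The matrix $A$ is \emph{self-limited} if there are weights $w_i>0$ such that $\sum_iw_ix_i(Ax)_i<0$ for all non-zero $x\in[0,\infty)^S$. Two distinct species $i,j$ form a \emph{neutral pair} if $A_{ji}=A_{ii}$ and $A_{ij}=A_{jj}$.
\end{definition}

Self-limitation implies $A_{ii}<0$. It holds for every competitive matrix with negative diagonal. It also holds if $A$ is Volterra--Lyapunov stable, meaning that $\diag(w)A$ has negative definite symmetric part for some positive $w$. Such a matrix has non-zero principal minors, so it has no neutral pair, and a stationary law exists if and only if $-A^{-1}c$ has positive entries \cite[Theorem~2]{Ramirez}. For other matrices, see the criteria of \cite{HN}. We always take the existence of $\pi$ as given.

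\subsection*{Models with the same stationary law.}
Suppose that the noises are independent, and set
\[
  \beta_i=-A_{ii}/a_i=2|A_{ii}|/\sigma_i^2 .
\]
For an isolated species this is the rate of its Gamma law.

\begin{definition}[Balance]
A pair of distinct species $\{i,j\}$ is \emph{balanced} if $\beta_iA_{ij}+\beta_jA_{ji}=0$. The \emph{interaction graph} joins $i$ and $j$ when $(A_{ij},A_{ji})\ne(0,0)$. We denote by $C_1,\dots,C_L$ its connected components that contain an unbalanced pair, and by $G$ the set of all other species.
\end{definition}

A balanced pair either does not interact or is a predator--prey pair with exactly tuned coefficients.

\begin{theorem}[What the stationary law hides]
\label{thm:main}
Let $u=(c,A,\diag(a))$ have a stationary law $\pi$, with $A$ self-limited and without neutral pairs. An arbitrary LV diffusion with independent noises, $u'=(c',A',\diag(a'))$, has the stationary law $\pi$ if and only if the following conditions hold.
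\begin{enumerate}[label=(\roman*)]
\item $A'$ is block diagonal with respect to $C_1,\dots,C_L,G$, and $c'=-A'm$.
\item On each block $C_l$ one has $(A',a')=t_l\,(A,a)$ for some $t_l>0$.
\item For $i\in G$ one has $A'_{ii}=-\beta_ia'_i$, and $\beta_iA'_{ij}+\beta_jA'_{ji}=0$ for all $j\in G\setminus\{i\}$.
\end{enumerate}
These models form a cone of dimension $L+|G|(|G|+1)/2$. Under $\pi$ the blocks are independent, and the species of $G$ are independent Gamma variables with shapes $\beta_im_i$ and rates $\beta_i$.
\end{theorem}

No stability, sign or sparsity condition is imposed on the competing model $u'$. The case $L=1$, $G=\emptyset$ is the one most relevant to inference.

\begin{corollary}[Only the clock is invisible]
\label{cor:clock}
In the setting of Theorem~\ref{thm:main}, suppose that the interaction graph is connected and that some pair is unbalanced. Then $\pi$ determines $(r,A,\sigma^2)$ up to a common positive factor. An unbalanced pair exists, whatever the noise intensities, as soon as one link is competitive, mutualistic or one-directional.
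\end{corollary}

\begin{remark}[The linearised model]
\label{rem:ou}
Linearising \eqref{eq:glv} at $\log m$ gives the drift matrix $D=A\diag(m)$. If $D$ is stable, the stationary covariance $V$ solves $DV+VD^\top+2\diag(a)=0$. The same $V$ is obtained from any positive $a'$ and $D'=(\Omega-\diag(a'))V^{-1}$ with $\Omega$ skew-symmetric. For ten species, linearisation therefore leaves $55$ of the $120$ parameters undetermined, whereas Corollary~\ref{cor:clock} leaves one.
\end{remark}

\section{The tails of the stationary law}
\label{sec:tails}

In this section $A$ is self-limited, $\Gamma$ is any positive definite matrix, and $\pi$ is stationary for $u$. Let $\cV$ be the vector space of all $u'=(c',A',\Gamma')$ for which $\cL_{u'}$ satisfies \eqref{eq:inv}. Here $\Gamma'$ is symmetric but need not be positive. Every model with stationary law $\pi$ belongs to $\cV$.

\subsection{Exponential bounds}

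\begin{proposition}[The tails are exponential]
\label{prop:bounds}
A diffusion \eqref{eq:glv} with self-limited $A$ does not explode. Its stationary law has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\E e^{\delta|X|}<\infty$ for some $\delta>0$.
\item There is a constant $C$ such that, for every set of species $J$ and all $N\ge1$,
\[
  \pi\bigl(X_i\ge N\text{ for }i\in J,\ X_k\le1\text{ for }k\notin J\bigr)\ge e^{-CN}.
\]
\item If $u'\in\cV$, then $\int\cL_{u'}f\,\dd\pi=0$ for every smooth $f$ that is bounded, together with its first two derivatives in $z$, by a polynomial in $x$. Moreover $c'=-A'm$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $U=e^{\delta w\cdot x}$ we have
\[
  \cL_uU/U=\delta\sum_iw_ix_i\bigl(r_i+(Ax)_i\bigr)+\delta^2\sum_{i,j}\Gamma_{ij}w_iw_jx_ix_j .
\]
By homogeneity, $\sum_iw_ix_i(Ax)_i\le-\epsilon|x|^2$ for some $\epsilon>0$. Hence $\cL_uU\le C-U$ when $\delta$ is small. It follows that $X$ is almost surely bounded on finite time intervals. So is the drift of $\zeta$, and there is no explosion. It also follows that $\E_zU(\zeta_t)\le e^{-t}U(z)+C$ for the process started at $z$. Stationarity gives $\int\min(U,M)\,\dd\pi\le\int\min(e^{-t}U+C,M)\,\dd\pi$. Letting $t\to\infty$ and then $M\to\infty$ proves (i).

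For (ii), the density $\rho$ of $\zeta$ solves
\[
  \sum_{i,j}\Gamma_{ij}\partial_i\partial_j\rho-(c+Ax)\cdot\nabla\rho-\Bigl(\sum_iA_{ii}x_i\Bigr)\rho=0 .
\]
Rescale the ball of centre $z$ and radius $(1+|x|)^{-1}$ to the unit ball. The rescaled equation has the same principal part, and its other coefficients are bounded in $C^1$ uniformly in $z$. Harnack's inequality and the interior Schauder estimate \cite[Theorems~8.20 and~6.2]{GT} give $|\nabla\log\rho(z)|\le C(1+|x|)$. Take $z^0$ in the box $[0,1]^J\times[-1,0]^{J^c}$, where $\rho$ is bounded below, and integrate along $z^0+s\mathbf 1_J$ for $0\le s\le\log N$. The integral is $\mathcal O(N)$. Thus $\rho\ge e^{-CN}$ on the translated box, which has volume one and lies in the event of (ii).

For (iii), apply \eqref{eq:inv} to $\chi(z/M)f(z)$, with $\chi$ a cut-off equal to one near the origin. Let $M\to\infty$, using (i) and dominated convergence. The choice $f=x_i^\epsilon$ gives $\E[X_i^\epsilon(\epsilon\Gamma'_{ii}+c'_i+(A'X)_i)]=0$, and $\epsilon\downarrow0$ gives $c'=-A'm$.
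\end{proof}

\subsection{An equation for each subcommunity}

We now weight $\pi$ towards states in which the species of a set $J$ are very abundant and all others are much rarer. In the limit, the parameters of the other species drop out of \eqref{eq:inv}.

\begin{theorem}[Tail potentials]
\label{thm:tail}
For every non-empty set of species $J$ there is a finite convex function $\psi_J$ on $(0,\infty)^J$ with the following property. At every point $p$ where $\psi_J$ is differentiable, the vector $x=\exp\nabla\psi_J(p)$ satisfies
\begin{equation}
  \sum_{i,j\in J}\bigl(\Gamma'_{ij}\,p_ip_j+A'_{ij}\,p_ix_j\bigr)=0\qquad\text{for all }u'\in\cV .
  \label{eq:HJ}
\end{equation}
\end{theorem}

The subcommunity $J$ need not be able to persist on its own.

\begin{proof}
Put $T=\sum_{k\notin J}X_k$. For $p\in(0,\infty)^J$ and $\lambda>0$ define
\[
  \Psi_N(p,\lambda)=\frac1N\log\E\Bigl[e^{-\lambda T}\prod_{i\in J}(X_i/N)^{Np_i}\Bigr].
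\]
This function is convex in $(p,\lambda)$ and non-increasing in $\lambda$. Proposition~\ref{prop:bounds} and the inequality $(X_i/N)^{Np_i}\le(p_i/\delta)^{Np_i}e^{\delta X_i}$ give
\begin{equation}
  -C-\frac{\lambda S}{N}\le\Psi_N(p,\lambda)\le\sum_{i\in J}p_i\log\frac{p_i}{\delta}+\frac CN .
  \label{eq:Psi}
\end{equation}
A locally bounded sequence of convex functions has a locally uniformly convergent subsequence. Call its limit $\Psi$. Since $\Psi\ge-C$, the decreasing limit $\psi_J(p)=\lim_{\lambda\to\infty}\Psi(p,\lambda)$ is finite and convex, and it is attained locally uniformly.

Choose $\lambda_n\ge1$ such that $\Psi(p,\kappa\lambda_n)$ is within $1/n$ of $\psi_J(p)$ whenever $\kappa$ and all $p_i$ lie in $[1/n,n]$. Then choose $N=N_n\ge n$ such that $\Psi_{N}(p,\kappa\lambda_n)$ is within $2/n$ of $\psi_J(p)$ on the same set. With $Z_n=\bigl((\log(X_i/N))_{i\in J},\,-\lambda_nT/N\bigr)$, we obtain
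\[
  \Lambda_n(p,\kappa):=\frac1N\log\E\,e^{N(p,\kappa)\cdot Z_n}\longrightarrow\psi_J(p)
  \qquad\text{for all positive }p,\kappa .
\]

Fix a point $p$ of differentiability. Let $\E_n$ be the expectation under the probability proportional to $f_n\pi$, where $f_n=e^{N(p,1)\cdot Z_n}$. For any vector $h$, any small $\epsilon>0$ and $N\ge1/\epsilon$, Jensen's inequality gives
\[
  \log\E_ne^{h\cdot Z_n}\le\frac{\Lambda_n((p,1)+\epsilon h)-\Lambda_n(p,1)}{\epsilon}.
\]
Letting $n\to\infty$ and then $\epsilon\downarrow0$, we find $\limsup_n\E_ne^{h\cdot(Z_n-Z)}\le1$ for every $h$, where $Z=(\nabla\psi_J(p),0)$. By Markov's inequality with $h$ large, $Z_n\to Z$ in probability. All exponential moments remain bounded. Therefore, in mean square under $\E_n$,
\[
  X_i/N\to x_i\quad(i\in J),\qquad \lambda_nX_k/N\to0\ \text{ and }\ X_k/N\to0\quad(k\notin J).
\]
The gradient $g=\nabla\log f_n$ has entries $g_i=Np_i$ for $i\in J$ and $g_k=-\lambda_nX_k$ for $k\notin J$. Proposition~\ref{prop:bounds}(iii), applied to $f_n$, reads
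\[
  \E_n\Bigl[g\cdot\Gamma'g+\sum_{k\notin J}\Gamma'_{kk}g_k+g\cdot(c'+A'X)\Bigr]=0 .
\]
Dividing by $N^2$ and letting $n\to\infty$ gives \eqref{eq:HJ}.
\end{proof}

\subsection{Relations and their flows}

We never compute $\psi_J$. We use only the fact that a function can solve two first-order equations only if they are compatible.

\begin{definition}[Relations]
A real-analytic function $F(z,p)$ on $\R^J\times\R^J$ \emph{vanishes on} a measurable set $E\subset(0,\infty)^J$ if $F(\nabla\psi_J(p),p)=0$ for almost every $p\in E$. It is a \emph{relation on $J$} if it vanishes on $(0,\infty)^J$. The \emph{flow} of $F$ is given by $\dot z=F_p$, $\dot p=-F_z$, and we denote its time by $\tau$.
\end{definition}

\begin{proposition}[Compatibility]
\label{prop:flow}
If $F$ and $\Phi$ vanish on $E$, then so does $\{F,\Phi\}=F_p\cdot\Phi_z-F_z\cdot\Phi_p$. For almost every $p\in E$, the function $\Phi$ is zero for all small $\tau$ along the flow of $F$ started at $(\nabla\psi_J(p),p)$.
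\end{proposition}

\begin{proof}
By Alexandrov's theorem \cite[Theorem~13.51]{RW}, at almost every $p$ the map $\nabla\psi_J$ is differentiable relative to a set of full measure, with a symmetric derivative $M$. At almost every density point of $E$ we may therefore differentiate the two identities. This gives $F_p=-MF_z$ and $\Phi_p=-M\Phi_z$, and the bracket vanishes by the symmetry of $M$. By induction, all brackets $\{F,\{F,\dots,\{F,\Phi\}\}\}$ vanish on $E$, outside a single null set. They are the derivatives at $\tau=0$ of $\Phi$ along the flow, which is an analytic function of $\tau$.
\end{proof}

\section{One unbalanced pair determines its component}
\label{sec:rigid}

We now assume the hypotheses of Theorem~\ref{thm:main}. Let $\cV_0\subset\cV$ be the subspace on which $\Gamma'=\diag(a')$. For $J=\{i\}$, equation \eqref{eq:HJ} applied to $u$ gives $x_i=p_i/\beta_i$. Applied to any $u'\in\cV_0$, it then gives $A'_{ii}=-\beta_ia'_i$.

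Replace $X_i$ by $\beta_iX_i$. This change of units divides the $i$th column of every interaction matrix by $\beta_i$, and it preserves the hypotheses and conclusions of the theorem. We may thus assume that
\[
  \beta_i=1,\qquad A'_{ii}=-a'_i\quad\text{for all }u'\in\cV_0 .
\]
A pair is now balanced when $s_{ij}:=A_{ij}+A_{ji}$ is zero.

Put $q_i=p_i-x_i$ and $\theta_i=p_i/x_i$. The left-hand side of \eqref{eq:HJ} for the true model has three useful forms, with all indices ranging over $J$:
\begin{align}
  H_J&=\sum_ia_ip_i(p_i-x_i)+\sum_{i\ne j}A_{ij}p_ix_j \label{eq:Hp}\\
  &=\sum_ia_i\theta_i(\theta_i-1)x_i^2+\sum_{i\ne j}A_{ij}\theta_ix_ix_j \label{eq:Ht}\\
  &=\sum_ia_iq_i(q_i+x_i)+\sum_{i\ne j}A_{ij}q_ix_j+\sum_{i<j}s_{ij}x_ix_j . \label{eq:Hq}
\end{align}
Since $\dd z_i\wedge\dd p_i=\dd z_i\wedge\dd q_i=\dd x_i\wedge\dd\theta_i$, flows can be computed in any of these three pairs of coordinates, chosen separately for each species. At the points $(\nabla\psi_J(p),p)$ all of $x_i$, $p_i$ and $\theta_i$ are positive.

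For a general element of $\cV_0$ we write $d_i$ for its diffusion coefficients, $B$ for its interaction matrix, and
\begin{equation}
  K_J=\sum_id_ip_i(p_i-x_i)+\sum_{i\ne j}B_{ij}p_ix_j .
  \label{eq:K}
\end{equation}
By Theorem~\ref{thm:tail}, both $H_J$ and $K_J$ are relations on $J$.

\subsection{Restrictions on a second relation}

The four lemmas of this subsection use only that $H_J$ is a relation of the form \eqref{eq:Hp} with all $a_i>0$. For $I\subset J$ we regard $H_I$ as a function of the variables of $J$.

\begin{lemma}[Removing a species]
\label{lem:remove}
Let $k\in I\subset J$. If $H_I$ and $q_k$ are relations on $J$, then so are $H_{I\setminus\{k\}}$ and $\sum_{i\in I\setminus\{k\}}(A_{ik}q_i+s_{ik}x_i)$.
\end{lemma}

\begin{proof}
Where $q_k=0$, formula \eqref{eq:Hq} gives $H_I=H_{I\setminus\{k\}}+x_k\sum_{i\in I\setminus\{k\}}(A_{ik}q_i+s_{ik}x_i)$. The flow of $q_k$ multiplies $x_k$ by $e^\tau$ and fixes $q$ and the other $x_i$. By Proposition~\ref{prop:flow}, both terms vanish.
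\end{proof}

\begin{lemma}[No linear relation on an unbalanced pair]
\label{lem:linear}
Let $\{1,2\}\subset J$ be unbalanced and not neutral, and suppose that $H_{\{1,2\}}$ is a relation on $J$. If $(v_1,v_2)\ne0$, then $v_1q_1+v_2q_2$ does not vanish on any set of positive measure.
\end{lemma}

\begin{proof}
Suppose that it does. Its flow fixes $q$ and multiplies $x_j$ by $e^{v_j\tau}$. At some point with $v_1q_1+v_2q_2=0$ we therefore have, for all small $\tau$,
\[
  (a_1q_1^2+a_2q_2^2)+x_1(a_1q_1+A_{21}q_2)e^{v_1\tau}+x_2(a_2q_2+A_{12}q_1)e^{v_2\tau}+s_{12}x_1x_2e^{(v_1+v_2)\tau}=0 .
\]
As $s_{12}\ne0$, we have $(q_1,q_2)\ne0$. If $v_2=0$, then $q_1=0$, and the constant term is $a_2q_2p_2\ne0$, which is impossible. The case $v_1=0$ is symmetric. If $v_1v_2\ne0$, the last term can cancel only against the first, so $v_1=-v_2$ and $q_1=q_2\ne0$. The two middle terms must then vanish separately. Hence $A_{21}=-a_1=A_{11}$ and $A_{12}=-a_2=A_{22}$, and the pair is neutral.
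\end{proof}

The next two lemmas concern the relations $K_J/x_k$ that arise when every term of $K_J$ involves one species $k$. They are proved in Appendix~\ref{app}.

\begin{lemma}[A monodromy obstruction]
\label{lem:pole}
Let $k\in J$, and let $b,\tilde b$ be real vectors with $\tilde b\ne0$. If
\[
  F=x_k\theta_k(\theta_k-1)+\sum_{j\ne k}\bigl(b_jp_j+\tilde b_j\theta_kx_j\bigr)
\]
is a relation on $J$, then so is $q_k$.
\end{lemma}

\begin{lemma}[Balanced links]
\label{lem:star}
Let $k\in J$ and $d\in\R$. Let the real vector $b$ have one or two non-zero entries, with $s_{jk}=0$ whenever $b_j\ne0$. If
\[
  F=d\,x_k\theta_k(\theta_k-1)+\sum_{j\ne k}b_j(p_j-\theta_kx_j)
\]
is a relation on $J$, then so are $q_k$ and $\sum_{j\ne k}b_jq_j$.
\end{lemma}

\subsection{Pairs of species}

\begin{proposition}[Rigidity of a pair]
\label{prop:pair}
Let $J=\{1,2\}$, and let $K_J$ be any relation on $J$ of the form \eqref{eq:K}.
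\begin{enumerate}[label=(\roman*)]
\item If the pair is unbalanced and not neutral, then $K_J$ is a multiple of $H_J$.
\item If the pair is balanced, then $B_{12}+B_{21}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), suppose first that $d_1=d_2=0$ and $v=(B_{12},B_{21})\ne0$. Then $v\cdot\theta=K_J/(x_1x_2)$ is a relation, and its flow is $x\mapsto x+\tau v$ with $\theta$ fixed. The vectors $v$ and $x$ are linearly independent, because $v\cdot\theta=0<x\cdot\theta$. For fixed $\theta$, \eqref{eq:Ht} is a quadratic form in $x$. It vanishes along $x+\tau v$, so it vanishes identically. This gives $\theta_1=\theta_2=1$ and $s_{12}=0$, a contradiction. A relation of the form \eqref{eq:K} is thus determined by $(d_1,d_2)$.

If (i) fails, there are therefore relations $K_1$ and $K_2$ with $(d_1,d_2)=(1,0)$ and $(0,1)$, and $H_J=a_1K_1+a_2K_2$. By Lemma~\ref{lem:linear}, neither $q_1$ nor $q_2$ is a relation. Lemma~\ref{lem:pole}, applied to $K_1/x_1$ and $K_2/x_2$, shows that $K_1$ has no term $p_1x_2$ and $K_2$ has no term $p_2x_1$. Hence
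\[
  K_1=p_1^2-x_1(p_1-bp_2),\qquad K_2=p_2^2-x_2(p_2-b'p_1),
\]
with $b=A_{21}/a_1$ and $b'=A_{12}/a_2$. The bracket
\[
  \{K_1,K_2\}=x_1x_2\bigl(b'(1+b)p_1-b(1+b')p_2\bigr)
\]
vanishes for almost every $p$. So either $b=b'=0$ and the pair is balanced, or $b=b'=-1$ and it is neutral. Both cases are excluded.

For (ii), suppose that $B_{12}+B_{21}\ne0$. A neutral pair has $s_{12}=-a_1-a_2$. For small $\epsilon\ne0$, the relation $H_J+\epsilon K_J$ thus has positive diffusion coefficients and is unbalanced and not neutral. The proof of (i), with this relation in place of $H_J$, shows that $H_J$ is a non-zero multiple of it. This contradicts $s_{12}=0$.
\end{proof}

If every pair is unbalanced, this already proves Corollary~\ref{cor:clock}. Otherwise a competing model might add balanced links between species that do not interact, or alter existing ones. Excluding this requires larger subcommunities.

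\subsection{Propagation along the graph}

Fix an element of $\cV_0$. Call a species $i$ \emph{silent} if $d_i=0$ and $B_{ij}=B_{ji}=0$ for all $j$. Adjacency and balance always refer to the true model.

\begin{lemma}[An unbalanced pair and its links]
\label{lem:silent}
If $\{1,2\}$ is unbalanced and $d_1=0$, then $1$ and $2$ are silent.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:pair}(i), all coefficients of $K_{\{1,2\}}$ are zero. Let $k$ be a third species and $j\in\{1,2\}$. If $\{j,k\}$ is unbalanced, then $B_{jk}=B_{kj}=0$ for the same reason. If it is balanced, then $B_{jk}=-B_{kj}$ by Proposition~\ref{prop:pair}(ii). On $J=\{1,2,k\}$, the relation $K_J/x_k$ therefore has the form of Lemma~\ref{lem:star}, with $b_j=B_{jk}$. If $b\ne0$, then $q_k$ and $b_1q_1+b_2q_2$ are relations on $J$. So is $H_{\{1,2\}}$, by Lemma~\ref{lem:remove}. This contradicts Lemma~\ref{lem:linear}.
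\end{proof}

\begin{proposition}[Silence spreads through a component]
\label{prop:spread}
If $\{1,2\}\subset C_l$ is unbalanced and $d_1=0$, then every species of $C_l$ is silent.
\end{proposition}

\begin{proof}
Let $\cS$ be the set of species joined to $1$ by a path consisting of silent species. By Lemma~\ref{lem:silent}, it contains $1$ and $2$, and it contains every unbalanced pair that meets it. Suppose that $\cS\ne C_l$, and take a species $j\notin\cS$ adjacent to $\cS$. Then $j$ is not silent.

Choose a shortest path $j=i_n,i_{n-1},\dots,i_0$ such that $i_0,\dots,i_{n-1}\in\cS$, $n\ge1$, and $i_0$ belongs to an unbalanced pair $\{i_0,i_{-1}\}$. Then $i_{-1}\in\cS$. By minimality, none of $i_1,\dots,i_{n-1}$ belongs to an unbalanced pair, so $i_{-1}$ is not on the path. Put $I=\{i_{-1},i_0,\dots,i_n\}$. The only unbalanced pair in $I$ is $\{i_0,i_{-1}\}$. Again by minimality, for $2\le h\le n$ the only neighbour of $i_h$ among $i_{-1},\dots,i_{h-1}$ is $i_{h-1}$.

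We claim that
\begin{equation}
  H_I\text{ and }q_j\text{ are not both relations on any }J\supset I .
  \label{eq:claim}
\end{equation}
Otherwise, Lemma~\ref{lem:remove} gives the relations $H_{I\setminus\{j\}}$ and $\sum_{i\in I\setminus\{j\}}A_{ij}q_i$. If $n\ge2$, the latter is $A_{i_{n-1}i_n}q_{i_{n-1}}$. Its coefficient is non-zero, because both coefficients of a balanced edge are. We can therefore remove $i_{n-1}$ in turn, and continue down the path. After removing $i_1$ we are left with the relations
\[
  H_{\{i_{-1},i_0\}}\qquad\text{and}\qquad A_{i_0i_1}q_{i_0}+A_{i_{-1}i_1}q_{i_{-1}},
\]
where $A_{i_0i_1}\ne0$. This contradicts Lemma~\ref{lem:linear} and proves \eqref{eq:claim}.

All species of $I$ other than $j$ are silent, so $K_I=d_jp_jq_j$. By \eqref{eq:claim} with $J=I$, we have $d_j=0$. Since $j$ is not silent, there is a species $k\notin I$ with $(B_{jk},B_{kj})\ne(0,0)$. The pair $\{j,k\}$ is balanced, since otherwise Lemma~\ref{lem:silent} would make $j$ silent. Hence $B_{jk}=-B_{kj}\ne0$, and on $J=I\cup\{k\}$
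\[
  K_J/x_k=d_kx_k\theta_k(\theta_k-1)+B_{jk}(p_j-\theta_kx_j).
\]
By Lemma~\ref{lem:star}, $q_k$ and $q_j$ are relations on $J$. By Lemma~\ref{lem:remove}, so is $H_I$. This contradicts \eqref{eq:claim}.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The blocks $C_1,\dots,C_L,G$ evolve autonomously, with independent noises. The product of their marginals is therefore stationary, and it equals $\pi$ by uniqueness. It follows that the parameter $u_l$ that agrees with $u$ on the block $C_l$ and is zero elsewhere belongs to $\cV_0$.

Suppose that $u'$ has the stationary law $\pi$. In each $C_l$ choose a species $i$ that belongs to an unbalanced pair, and put $t_l=a'_i/a_i$. Proposition~\ref{prop:spread}, applied to $u'-\sum_lt_lu_l\in\cV_0$, shows that every species outside $G$ is silent. This gives (ii) and the block structure in (i). The formula for $c'$ is Proposition~\ref{prop:bounds}(iii). Condition (iii) follows from $A'_{ii}=-a'_i$ and Proposition~\ref{prop:pair}(ii).

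Conversely, assume (i)--(iii). Since $c=-Am$, on each $C_l$ the model $u'$ is a change of clock of $u$. On $G$ we repeat the computation of \cite{OO,Metriplectic}. Put $\xi=x-m$ and $\gamma(z)=\exp\sum_{i\in G}(m_iz_i-x_i)$, so that $\partial_i\gamma=-\xi_i\gamma$. The generator of this block is
\[
  \sum_ia'_i(\partial_i^2-\xi_i\partial_i)+\sum_{i\ne j}A'_{ij}\xi_j\partial_i .
\]
Each term of the first sum equals $a'_i\gamma^{-1}\partial_i(\gamma\,\partial_i\,\cdot)$. For the second sum, $\sum_{i\ne j}\partial_i(A'_{ij}\xi_j\gamma)=-\gamma\sum_{i\ne j}A'_{ij}\xi_i\xi_j=0$. Hence $\gamma$ satisfies \eqref{eq:inv}. The block is self-limited, because $x\cdot A'x=-\sum_ia'_ix_i^2$, so it does not explode, and the normalised $\gamma$ is its stationary law. This applies in particular to $u$, so $\gamma$ gives the marginal of $\pi$ on $G$. Thus $\pi$ is stationary for $u'$. The free parameters are the $t_l$, the $a'_i$ for $i\in G$, and a skew-symmetric matrix on $G$.
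\end{proof}

\section{Measurement noise and correlated environments}
\label{sec:noise}

\subsection{Measurement noise}

Following \cite{CMS}, suppose that a sample records $Y=\zeta+\varepsilon$, with $\zeta\sim\pi$ and an independent error $\varepsilon\sim\mathcal N(0,R)$. We allow any covariance matrix $R$.

\begin{proposition}[One noisy sample per host]
\label{prop:noise}
Among stationary models with a self-limited interaction matrix, the law of $Y$ determines $R$ and $\pi$.
\end{proposition}

\begin{proof}
For $p\in(0,\infty)^S$ we have $\log\E e^{Np\cdot Y}=\log\E e^{Np\cdot\zeta}+\frac12N^2\,p\cdot Rp$. By \eqref{eq:Psi}, with $J$ the whole community, the first term is $\mathcal O(N\log N)$. Dividing by $N^2$ identifies $p\cdot Rp$ on an open set, and hence $R$. The characteristic function of $\varepsilon$ has no zeros, so $\pi$ is identified as well.
\end{proof}

Theorem~\ref{thm:main} therefore also lists all self-limited models with a given law of $Y$. Although the proofs use extreme events, estimation can proceed at the usual rate. For $\nu\in\mathbb N_0^S$ put $M(\nu)=\E\prod_iX_i^{\nu_i}$, and let $e_j$ be the $j$th unit vector. Every $u'\in\cV_0$ satisfies the linear equations
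\begin{equation}
  \Bigl(c'\cdot\nu+\sum_ia'_i\nu_i^2\Bigr)M(\nu)+\sum_{i,j}\nu_iA'_{ij}\,M(\nu+e_j)=0 ,
  \label{eq:mom}
\end{equation}
by Proposition~\ref{prop:bounds}(iii) with $f=e^{\nu\cdot z}$.

\begin{proposition}[Finitely many moments suffice]
\label{prop:moments}
Under the hypotheses of Corollary~\ref{cor:clock}, there is a finite set of indices $\nu$ for which the solutions of \eqref{eq:mom} are exactly the multiples of $u$. Suppose that $R$ is known, and fix the unit of time by prescribing $a_1$. Given independent samples $Y_1,\dots,Y_n$, replace the moments in these equations by
\[
  \widehat M(\nu)=e^{-\nu\cdot R\nu/2}\,\frac1n\sum_{k=1}^ne^{\nu\cdot Y_k}
\]
and solve for the other parameters by least squares. The resulting estimator $\widehat u$ is strongly consistent, and $\sqrt n\,(\widehat u-u)$ converges in law to a centred Gaussian vector.
\end{proposition}

\begin{proof}
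Suppose that $u'$ satisfies \eqref{eq:mom} for every $\nu$. By Proposition~\ref{prop:bounds}(i), the function $\lambda\mapsto\int\cL_{u'}e^{\lambda\cdot x}\,\dd\pi$ is holomorphic where all $\operatorname{Re}\lambda_i<\delta$. Its derivatives at zero are the left-hand sides of \eqref{eq:mom}, so it vanishes identically. Fourier inversion in $x$ gives \eqref{eq:inv}, and thus $u'\in\cV_0$. By Propositions~\ref{prop:spread} and~\ref{prop:bounds}(iii), $\cV_0=\R u$. As the parameter space is finite-dimensional, finitely many of the equations have the same solution set.

Once $a_1$ is fixed, the matrix of the remaining unknowns has full column rank. The least-squares solution is therefore a smooth function of the moments near their true values, where it equals $u$. The $\widehat M(\nu)$ are unbiased sample means with finite variances. The law of large numbers and the delta method conclude the proof.
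\end{proof}

\subsection{Correlated environments}

Species may also be correlated because they respond to the same environmental fluctuations. We now allow a full matrix $\Gamma$, in both the true and the competing model.

\begin{theorem}[Interactions and environmental covariance]
\label{thm:corr}
Let $S\ge2$, and let $A$ be self-limited, with all principal minors of order two non-zero. For Lebesgue-almost every positive definite $\Gamma$ the following holds. Whenever $u=(c,A,\Gamma)$ has a stationary law, the only models \eqref{eq:glv} with that law are $tu$, $t>0$.
\end{theorem}

The matrix $A$ may be diagonal. Thus uncoupled logistic species in a shared environment can, for almost every $\Gamma$, be imitated by no interacting community.

\begin{proof}
Fix a pair $J=\{1,2\}$ and $u'\in\cV$. Write \eqref{eq:HJ} for $u$ and $u'$ as
\[
  Q+\ell_1x_1+\ell_2x_2=0,\qquad Q'+\ell'_1x_1+\ell'_2x_2=0 ,
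\]
where $Q=\sum_{i,j\in J}\Gamma_{ij}p_ip_j$ and $\ell_j=A_{1j}p_1+A_{2j}p_2$. Suppose that the second equation is not a multiple of the first. Then the polynomial $\ell_1\ell'_2-\ell'_1\ell_2$ is not zero. Indeed, $\ell_1$ and $\ell_2$ are linearly independent, so its vanishing would give $\ell'_j=t\ell_j$ for a constant $t$, and then $Q'=tQ$.

By Cramer's rule, $x_1$ and $x_2$ agree almost everywhere with non-zero homogeneous rational functions of $p$. Factor them as
\[
  x_j=\kappa_j\varphi_j,\qquad \varphi_j=p_2^{\,n_{0j}}\prod_{h\ge1}(p_1-\alpha_hp_2)^{n_{hj}},
\]
with real constants $\kappa_j$, finitely many distinct complex $\alpha_h$, and integer exponents such that $(n_{h1},n_{h2})\ne(0,0)$ for $h\ge1$. The symmetry of the Hessian of $\psi_J$ gives $\partial_{p_2}\log x_1=\partial_{p_1}\log x_2$ almost everywhere, and hence identically. Comparing poles, as in the Horn--Kapranov parametrisation \cite{Kapranov}, we find $n_{h2}=-\alpha_hn_{h1}$. So every $\alpha_h$ is rational, and $(\varphi_1,\varphi_2)$ belongs to a fixed countable list.

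Now $Q$ lies in the span of $\ell_1\varphi_1$ and $\ell_2\varphi_2$. For the given $A$, it thus lies in a countable union of proper subspaces of the three-dimensional space of binary quadratic forms. This union does not depend on $c$. Exclude the corresponding null set of matrices $\Gamma$ for every pair. Then $(A',\Gamma')$ is a multiple of $(A,\Gamma)$ on each pair. The factor equals $\Gamma'_{ii}/\Gamma_{ii}$ for both members of the pair, so it is the same number $t$ for all pairs. Finally, $c'=-A'm=tc$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The two tractable descriptions of a stationary community, the Gaussian approximation and the product Gamma law, both lose $S(S+1)/2$ parameters. Theorem~\ref{thm:main} shows that they are misleading on this point. In a connected balanced community, an arbitrarily small change of one off-diagonal coefficient reduces the loss to one parameter, even for species far from the altered link.

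The theorem concerns identifiability and does not promise accuracy at moderate sample sizes. We expect the variance of the estimator of Proposition~\ref{prop:moments} to be large when the community is nearly balanced, and also when the noise is weak, so that Remark~\ref{rem:ou} nearly applies. We have not quantified this or tested the estimator numerically, and the proof gives no bound on the order of the moments needed. We also assume absolute abundances and a common parameter for all hosts.

Two cases remain unsettled. For a neutral pair, the two equations $K_1=K_2=0$ in the proof of Proposition~\ref{prop:pair} have the common solution $x_j=p_j^2/(p_1+p_2)$, so our argument stops there. We do not know whether Theorem~\ref{thm:main} itself can fail for such communities. For correlated noise, the exceptional set of Theorem~\ref{thm:corr} contains the compatible covariances of \cite{Metriplectic}, and we have not determined it exactly.

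\section{Conclusions}
\label{sec:concl}

For self-limited Lotka--Volterra diffusions with independent noises and no neutral pair, the stationary law hides one clock for each component that contains an unbalanced pair. Among the remaining species it hides the individual clocks and the balanced couplings. It hides nothing else, even when observed through Gaussian errors of unknown size. In a connected community with at least one competitive, mutualistic or one-directional link, the law of a single sample therefore determines the sign, direction and relative strength of every interaction.

\appendix
\section{Flows of the relations centred at one species}
\label{app}

We use the coordinates $(x_k,\theta_k)$ for species $k$ and $(z_j,p_j)$ for the others. Write $\theta=\theta_k$ and $g=\theta(\theta-1)$. Then
\begin{equation}
  H_J=H_{J\setminus\{k\}}+a_kg\,x_k^2+x_k\sum_{j\ne k}\bigl(A_{jk}p_j+A_{kj}\theta x_j\bigr).
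  \label{eq:split}
\end{equation}
The function $q_k$ is a relation exactly when $\theta=1$ almost everywhere.

\begin{proof}[Proof of Lemma~\ref{lem:pole}]
Suppose that $\theta\ne1$ on a set of positive measure. By Proposition~\ref{prop:flow}, there is a trajectory of $F$ with $\theta(0)\notin\{0,1\}$ along which $F=H_J=0$. It satisfies
\[
  \dot\theta=\theta(1-\theta),\qquad \dot z_j=b_j,\qquad \dot p_j=-\tilde b_jx_j\theta\qquad(j\ne k).
\]
Thus $x_j(\tau)=x_j(0)e^{b_j\tau}$, and $\theta(\tau)=(1+\kappa e^{-\tau})^{-1}$ with $\kappa$ real and non-zero. In the complex plane $\theta$ has a simple pole of residue one at a point $\tau_0$ with $e^{\tau_0}=-\kappa$. It has one at $\overline{\tau_0}$ too, which may be the same point.

Let $P=(p_j)_{j\ne k}$ and $\mu=(\tilde b_jx_j(\tau_0))_{j\ne k}\ne0$. The derivative $\dot P$ is meromorphic in the plane, with residues $-\mu$ at $\tau_0$ and $-\bar\mu$ at $\overline{\tau_0}$. Analytic continuation along loops based at $0$ therefore changes $P$ by $2\pi\mathrm i(n\mu+n'\bar\mu)$, for arbitrary integers $n,n'$. It leaves $\theta$ and the $x_j$ with $j\ne k$ unchanged.

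The equation $F=0$ gives $x_k=-\bigl(b\cdot P+\theta\sum_j\tilde b_jx_j\bigr)/g$. Substituting this in \eqref{eq:split} turns $H_J$ into a polynomial of degree at most two in $P$, with coefficients meromorphic in $\tau$. Its homogeneous part of degree two is
\[
  Q_\tau(P)=\sum_{j\ne k}a_jp_j^2+\frac{b\cdot P}{g(\tau)}\Bigl(a_k\,b\cdot P-\sum_{j\ne k}A_{jk}p_j\Bigr).
\]
For small $\tau$, the polynomial vanishes at $P(\tau)+2\pi\mathrm i(n\mu+n'\bar\mu)$ for all integers $n,n'$, and hence for all complex $n,n'$. So $Q_\tau$ vanishes on the complex span of $\mu$ and $\bar\mu$. This span contains a non-zero real vector $v$. The identity $Q_\tau(v)=0$ extends meromorphically in $\tau$. As $\tau\to\tau_0$ we have $1/g\to0$, which leaves $\sum_ja_jv_j^2=0$. This is impossible, because all $a_j$ are positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
It suffices to show that $\theta=1$ almost everywhere, since then $F=\sum_jb_jq_j$. For $d\ne0$ this is Lemma~\ref{lem:pole} applied to $F/d$. Let $d=0$. The flow of $F$ fixes $\theta$ and satisfies
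\[
  \dot x_j=b_jx_j,\qquad \dot p_j=\theta\dot x_j\quad(j\ne k),\qquad \dot x_k=-\sum_{j\ne k}\dot x_j .
\]
Label the support of $b$ as $\{1\}$ or $\{1,2\}$, with $|b_1|\ge|b_2|$ in the second case. Put $y_j=x_j(0)e^{b_j\tau}$ on the support. In the first case omit all terms with index $2$ below. Along the flow, $(x,p)$ is a constant plus $(v,\theta v)$, where $v_1=y_1$, $v_2=y_2$, $v_k=-y_1-y_2$ and the other entries of $v$ are zero. Thus $H_J$ is a polynomial of degree at most two in $y$. Since $s_{jk}=0$ on the support, its homogeneous part of degree two is
\[
  \theta(\theta-1)\bigl(a_1y_1^2+a_2y_2^2+a_k(y_1+y_2)^2\bigr)+\theta s_{12}y_1y_2 .
\]
Unless $b_2=b_1$, the exponent $2b_1$ differs from $0$, $b_1$, $b_2$, $b_1+b_2$ and $2b_2$. The coefficient $\theta(\theta-1)(a_1+a_k)$ of $y_1^2$ must then vanish, so $\theta=1$.

If $b_2=b_1$, the whole part of degree two vanishes. With $\omega=z_1-z_2$ and $\xi=e^{\omega}$, this says that $\theta-f(\omega)$ is a relation, where
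\[
  f(\omega)=1-\frac{s_{12}\,\xi}{D(\xi)},\qquad D(\xi)=a_1\xi^2+a_2+a_k(\xi+1)^2 .
\]
If $s_{12}=0$ we are done, so suppose that $s_{12}\ne0$. The flow of this new relation is $\dot x_k=1$, $\dot p_1=f'(\omega)$, $\dot p_2=-f'(\omega)$, with all other coordinates fixed. The coefficient of $\tau^2$ in \eqref{eq:split} gives the further relation
\[
  (a_1+a_2)f'^2+(A_{1k}-A_{2k})f'+a_kf(f-1).
\]
This is a rational function of $\xi$. The quadratic $D$ is positive on the real line, so it has two simple non-real roots. At each of them the first term has a pole of order four, and the other terms have poles of order at most two. The rational function is therefore not identically zero, and $\omega$ takes only finitely many values outside a null set.

Hence $z_1-z_2-\omega_0$ vanishes on a set of positive measure, for some constant $\omega_0$. Its flow is $\dot p_1=-1$, $\dot p_2=1$, with all other coordinates fixed. Along it, the coefficient of $\tau^2$ in $H_J$ is $a_1+a_2>0$. This contradicts Proposition~\ref{prop:flow}.
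\end{proof}

\end{document}
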